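# Strong error control in the post-hoc test for local dependence: a threshold at copula density two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critical surfaces mark the pairs of quantiles at which two random variables appear to be positively or negatively dependent. They are calibrated under independence, although a post-hoc analysis is needed precisely when independence fails. We ask for which distributions all the marked regions have the correct sign with probability at least $1-\alpha$.

The answer is a sharp threshold. The unsmoothed test of Ćmiel and Gibas asymptotically controls this error, uniformly over the copulas with density at most $M$, if and only if $M\le2$. For every $M>2$ there is a single such copula under which the test reports a wrong sign with probability tending to one. We find the largest local significance level that restores control. Its order is $(\log n\log\log n)^{-2}$ for $M\le2$ and $(\log n)^{-M}(\log\log n)^{-(M+1)/2}$ for $M>2$. If the conclusions are attached to sample quantiles instead of population quantiles, the original surfaces are asymptotically valid for every $M$.

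*Keywords:* Critical surfaces; Familywise error rate; Quantile dependence function; Empirical copula; Gaussian extremes.

## 1. Introduction

Once independence has been rejected, one wants to know where the dependence lies and what its sign is. The answer is often presented as a map. If the map is read as a list of findings, the probability that it contains a false one should be small whatever the true distribution is. This is *strong* control of the familywise error rate. Control under independence alone is called *weak*.

Maps of this kind have been built from kernel estimators (Jones and Koch, 2003), local Gaussian correlation (Berentsen and Tjøstheim, 2014) and multiscale contingency tables (Ma and Mao, 2019). We are concerned with the quantile dependence function $q$ of Ledwina (2015). Ćmiel and Ledwina (2026) construct acceptance regions for its estimator, with the level controlled in each cell separately.

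The closest results are those of Ćmiel and Gibas (2025). They test every pair of quantiles at one local level, chosen so that the overall level under independence is $\alpha$. They prove weak control and pointwise consistency, and they compare the procedure with Tukey's method. Medovikov (2026) obtains weak control on a fixed grid, also for time series. He notes that, under dependence, a cell with $q=0$ need not have the null variance, and that strong control would need another calibration, which he does not pursue. The obstacle is a lack of subset pivotality (Westfall and Young, 1993), familiar from permutation tests of parameters (Chung and Romano, 2013).

We show that, on the full grid used by the critical surfaces, no other calibration is needed as long as the copula density does not exceed 2, and that this constant cannot be increased. To our knowledge, neither the positive result nor the threshold has been noticed before.

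The proof draws on several earlier ideas. In one dimension, equal local levels are asymptotic to $-\log(1-\alpha)/(2\log n\log\log n)$; see Moscovich et al. (2016) and Gontscharuk and Finner (2017). We need a bivariate counterpart, and the logarithmic change of variables behind it goes back to Darling and Erdős (1956). Einmahl (1996) showed that the standardized multivariate empirical process is dominated by almost empty quadrants, so these need separate treatment here. The reduction of the error to the zero set of the target function is the one used by Sommerfeld et al. (2018). The main new step is a comparison showing that, in the corners of the unit square, no copula with bounded density is asymptotically worse than independence.

Section 2 defines the procedure and its errors. Section 3 states the results, Section 4 gives two examples, and Section 5 contains the proofs.

## 2. Critical surfaces and false conclusions

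Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with continuous margins $F,G$ and copula $C$. We write $P_C$ for their law and $P_0$ for the law under independence. Let $N_{ij}$ be the number of observations whose ranks are at most $i$ and $j$. For $(u,v)=(i/n,j/n)$ with $1\le i,j<n$, put
$$q(u,v)=\frac{C(u,v)-uv}{\sqrt{uv(1-u)(1-v)}},\qquad q_n(u,v)=\frac{N_{ij}/n-uv}{\sqrt{uv(1-u)(1-v)}}.$$
The first formula defines $q$ on all of $(0,1)^2$.

The critical surfaces $L_\eta$ and $U_\eta$ are pointwise quantiles of $q_n$ under $P_0$, of orders $\eta/2$ and $1-\eta/2$. The pair $(i,j)$ is *marked positive* if $q_n>U_\eta$ at $(i/n,j/n)$, and *marked negative* if $q_n<L_\eta$ there. Its *cell* is
$$\Big(\tfrac{i-1/2}{n},\tfrac{i+1/2}{n}\Big]\times\Big(\tfrac{j-1/2}{n},\tfrac{j+1/2}{n}\Big].$$
The regions $D_n^+$ and $D_n^-$ are the unions of the cells marked positive and negative.

Under $P_0$ the count $N_{ij}$ is hypergeometric. A mark implies that the corresponding one-sided $p$-value is at most $\eta/2$, and a $p$-value below $\eta/2$ implies a mark. In particular, both regions grow with $\eta$.

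The map contains a false conclusion on the event
$$E_n(\eta)=\big\{D_n^+\not\subset\{q>0\}\big\}\cup\big\{D_n^-\not\subset\{q<0\}\big\}.$$
For $M\ge1$ let $\mathcal C_M$ be the class of copulas with a density bounded by $M$. No smoothness is assumed. Define
$$\eta_n(\alpha,M)=\sup\Big\{\eta\in[0,\alpha]:\ \sup_{C\in\mathcal C_M}P_C(E_n(\eta))\le\alpha\Big\}.$$
The class $\mathcal C_1$ contains only the independence copula. Hence $\eta_n(\alpha):=\eta_n(\alpha,1)$ is the local significance level of Ćmiel and Gibas (2025).

A mark can also be read on the scale of the data, as a statement about the thresholds
$$(x,y)\in[X_{(i)},X_{(i+1)}]\times[Y_{(j)},Y_{(j+1)}].$$
Let $E_n^*(\eta)$ be the event that, for some pair $(i,j)$ and some such $(x,y)$, either the mark is positive and $q(F(x),G(y))\le0$, or the mark is negative and $q(F(x),G(y))\ge0$.

## 3. Error control

Fix $\alpha\in(0,1)$.

**Theorem 1.** *If $1\le M\le2$, then*
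$$\lim_{n\to\infty}\ \sup_{C\in\mathcal C_M}P_C\big(E_n(\eta_n(\alpha))\big)=\alpha .$$
*If $M>2$, there is a copula $C^{(M)}\in\mathcal C_M$, not depending on $n$ or $\alpha$, such that*
$$\lim_{n\to\infty}P_{C^{(M)}}\big(E_n(\eta_n(\alpha))\big)=1 .$$
*Under this copula, with probability tending to one, $D_n^+$ contains a whole cell on which $q<0$.*

The next theorem gives the cost of strong control on both sides of the threshold.

**Theorem 2.** *If $1\le M\le2$, then*
$$\eta_n(\alpha,M)\sim\frac{-\log(1-\alpha)}{8(\log n\,\log\log n)^2}.$$
*If $M>2$, then, with constants depending on $\alpha$ and $M$,*
$$\eta_n(\alpha,M)\asymp(\log n)^{-M}(\log\log n)^{-(M+1)/2}.$$

In two situations the original surfaces suffice whatever the density bound is.

**Theorem 3.** *(i) For every $M\ge1$,*
$$\lim_{n\to\infty}\ \sup_{C\in\mathcal C_M}P_C\big(E_n^*(\eta_n(\alpha))\big)=\alpha .$$
*(ii) If $C$ has a density that is continuous on $[0,1]^2$, then $\limsup_n P_C\big(E_n(\eta_n(\alpha))\big)\le\alpha$.*

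**Remark 1.** The constant 2 has an informal explanation. For a smooth copula, at a point where $q=0$, the limit theorem for the empirical copula (Segers, 2012) gives $\sqrt n\,q_n$ the asymptotic variance
$$1+\frac{(\partial_1C-v)^2}{v(1-v)}+\frac{(\partial_2C-u)^2}{u(1-u)}.$$
In a corner of the square this is close to 1, and there are about $(\log n)^2$ nearly independent tests. The corners therefore fix the critical value near $\sqrt{4\log\log n}$. Along a side there are only about $\log n$ such tests, but their variance can reach $M$. Their maximum can thus reach $\sqrt{2M\log\log n}$. The two values meet at $M=2$, where lower-order terms decide in favour of the test.

**Remark 2.** The results are asymptotic, and the convergence may be slow. At $M=2$ our bound for the sides is of order $(\log\log n)^{-1/4}$. We do not treat the block-averaged version of the test.

## 4. Examples

### 4.1. A copula under which the test fails

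Let $M>2$ and $a_k=e^{-\sqrt k}$ for $k\ge0$. Let $u_k$ be the midpoint of $(a_{k+1},a_k]$, and let $B_k$ be the interval with centre $u_k$ and length $(a_k-a_{k+1})/M$. The set $B=\bigcup_k B_k$ has Lebesgue measure $|B|=1/M$.

Take $X$ uniform on $(0,1)$. Given $X$, let $Y$ be uniform on $(0,1/M]$ if $X\in B$, and uniform on $(1/M,1]$ otherwise. Then $Y$ is uniform, and the joint density takes the values $0$, $M$ and $M/(M-1)$. This defines $C^{(M)}\in\mathcal C_M$. Direct integration gives
$$C^{(M)}(u,v)-uv=\Big(|B\cap[0,u]|-\frac uM\Big)\min\Big\{Mv,\frac{M(1-v)}{M-1}\Big\}.$$
Thus $q(u_k,\cdot)=0$, and $q(u,\cdot)<0$ for $u$ in the left half of $B_k$.

### 4.2. The density bound cannot be dropped from Theorem 3(i)

Let $\varepsilon=(\log n)/n$. Spread mass $\varepsilon$ uniformly on the segment from $(0,\varepsilon)$ to $(\varepsilon,0)$, and the remaining mass uniformly on $[\varepsilon,1]^2$.

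With probability tending to one, the segment carries between $1$ and $2\log n$ observations. If one of them has ranks $(i,j)$, then $N_{ij}=1$, and the upper $p$-value is at most $ij/n\le4(\log n)^2/n$. By Theorem 2 the pair is marked positive. However, $C$ vanishes on the segment, so $q<0$ at this observation.

## 5. Proof of Theorems 1–3

Fix $M\ge2$ and put $\ell=\log n$ and $\lambda=\log\ell$. We consider local levels $\eta=\eta(n)$ with
$$\ell^{-M-1}\le\eta\le\ell^{-2}.$$
Let $\bar\Phi=1-\Phi$ and define $b$ by $2\bar\Phi(b)=\eta$. Then $b^2\sim2\log(1/\eta)\asymp\lambda$.

The letters $K,c$ denote positive constants depending only on $M$. The symbols $O$ and $o$, and the abbreviation w.h.p. (with probability $1-o(1)$), are uniform over $\mathcal C_M$. Set
$$\Lambda=\tfrac12\ell^2b^4\eta,\qquad \Lambda_\kappa=\ell b^2\,\bar\Phi(b/\sqrt\kappa)\quad(2\le\kappa\le M).$$
The theorems follow from the next proposition, which is proved in the rest of the section.

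**Proposition 1.**

*(a) For $C\in\mathcal C_M$, $\;P_C(E_n(\eta))\le1-e^{-\Lambda}+K\Lambda_M+o(1)$.*

*(b) The same bound, with $\Lambda_2$ in place of $\Lambda_M$, holds for $P_C(E_n^*(\eta))$. It also holds for $P_C(E_n(\eta))$ when $C$ is fixed and its density is continuous on $[0,1]^2$.*

*(c) $P_0(E_n(\eta))\ge1-e^{-\Lambda}-o(1)$.*

*(d) If $M>2$, then under $C^{(M)}$ the region $D_n^+$ contains a cell on which $q<0$ with probability at least $1-e^{-\Lambda_M/(8M)}-o(1)$.*

By Mills' ratio, $e^{-b^2/2}\asymp b\eta$, and therefore
$$\Lambda_\kappa\asymp\ell\,\lambda^{(\kappa+1)/(2\kappa)}\,\eta^{1/\kappa}.\tag{1}$$

First take $\eta\sim\tau/(8\ell^2\lambda^2)$ with $\tau>0$ fixed. Then $\Lambda\to\tau$ and $\Lambda_2=O(\lambda^{-1/4})$. By (a) and (c), both $P_0(E_n(\eta))$ and $\sup_{\mathcal C_2}P_C(E_n(\eta))$ tend to $1-e^{-\tau}$. Since $E_n(\eta)$ grows with $\eta$, the first part of Theorem 2 follows.

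We may now take $\eta=\eta_n(\alpha)$, which corresponds to $\tau=-\log(1-\alpha)$. This gives the first part of Theorem 1. Together with (b) it gives Theorem 3, because $E_n^*=E_n$ under $P_0$. For $M>2$, formula (1) shows that $\Lambda_M\to\infty$, and (d) completes the proof of Theorem 1.

Finally, let $M>2$ and $\eta=\tau\ell^{-M}\lambda^{-(M+1)/2}$. Then $\Lambda\to0$ and $\Lambda_M\asymp\tau^{1/M}$, with constants not depending on $\tau$. For large $n$, the worst-case error is below $\alpha$ for small $\tau$ by (a), and above $\alpha$ for large $\tau$ by (d). This completes the proof of Theorem 2.

### 5.1. Notation and auxiliary facts

We may assume that the margins are uniform, and we also write $C$ for the measure of the copula. Let $\nu_n=\sqrt n(\mathbb P_n-C)$, where $\mathbb P_n$ is the empirical measure. Let $W$ be Gaussian white noise with variance measure $C$.

A *quadrant* is a rectangle with a vertex at a corner of the unit square. We write $\nu_n(u,v)$ and $W(u,v)$ for the values on $[0,u]\times[0,v]$. The *logarithmic coordinates* of $(u,v)$ are $(s,t)=(-\log u,-\log v)$. Put
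$$J(k,m)=k\log(k/m)-k+m.$$

**Fact 1.** *For a Borel set $B$,*
$$P\Big(\sup_{u,v}\big|W\big(B\cap([0,u]\times[0,v])\big)\big|\ge y\Big)\le32e^{-y^2/(2C(B))}.$$
*If $Q=[0,u_0]\times[0,v_0]$, $C(Q)\le1/2$, $m>0$ and $m\ge nC(Q)$, then*
$$P\Big(\sup_{z\in Q}J\big(m+\sqrt n\,\nu_n(z),m\big)\ge y\Big)\le Ke^{-y}.$$

To see this, let $D$ be a centred sheet with independent increments. Cairoli's (1970) $L^2$ inequality, applied to $e^{\theta D/2}$, bounds $E\sup e^{\theta D}$ by 16 times the expectation at the upper corner. Chernoff's method then gives the first bound, and the second one for a Poisson process with intensity $nC$. The law of the sample restricted to $Q$ has a bounded density with respect to the Poisson law. Indeed, this density is a probability of the $\mathrm{Poi}(n(1-C(Q)))$ distribution divided by $P(\mathrm{Poi}(n)=n)$.

**Fact 2** (the Dudley and Borell–TIS inequalities; Adler and Taylor, 2007). *Let $Z$ be a centred Gaussian field on a subset of a square of side $d$, with $E(Z(z)-Z(z'))^2\le K|z-z'|$. Then*
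$$P\big(\sup_z|Z(z)-Z(z_0)|>x\sqrt d\big)\le Ke^{-cx^2}.$$

**Fact 3** (Piterbarg, 1996, Theorem 7.1; Leadbetter et al., 1983, Chapter 12). *For a centred stationary Gaussian field with covariance $e^{-(|s|+|t|)/2}$ and fixed $r$,*
$$P\big(\sup_{[0,r]^2}Z>x\big)\sim r^2(x^2/2)^2\bar\Phi(x),\qquad x\to\infty.$$
*For the process with covariance $e^{-|s|/2}$, as $x,T\to\infty$,*
$$P\big(\sup_{[0,T]}Z\le x\big)=\exp\big(-T(x^2/2)\bar\Phi(x)\big)+o(1).$$

**Fact 4** (Zubkov and Serov, 2013). *Let $\xi\sim\mathrm{Bin}(i,v)$ and $0\le k\le i$. Put $I=J(k,iv)+J(i-k,i-iv)$ and $z=\operatorname{sgn}(k-iv)\sqrt{2I}$. Then $P(\xi\le k)\ge\Phi(z)$ and $P(\xi\ge k)\ge\bar\Phi(z)$.*

Uniform order statistics are ratios of partial sums of exponential variables. By the law of the iterated logarithm, w.h.p.
$$|nx-i|\le\lambda^{1/20}\sqrt{i\log\log(16i)}\le\lambda\sqrt i\qquad\text{for all }i\text{ and all }x\in[X_{(i)},X_{(i+1)}].\tag{2}$$
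The same holds for $Y$, and the bound is trivially true when $|nx-i|\le1/2$. Moreover, w.h.p. all spacings are at most $2\ell/n$.

Reflecting or interchanging the coordinates preserves $\mathcal C_M$ and the $p$-values, up to an exchange of signs. We therefore describe only the quarter $u=i/n\le1/2$, $v=j/n\le1/2$, and use closed cells in the upper bounds. Put
$$A=2M+60,\qquad \mu=nuv.$$
Call $(i,j)$ *dense* if $\mu>\ell^A$ and *sparse* otherwise. A *false mark* is one that causes $E_n$ or $E_n^*$, whichever event is being considered.

### 5.2. Gaussian approximation for dense pairs

The Berry–Esseen bound for the hypergeometric law (Lahiri et al., 2007) gives
$$\sup_x|P_0(\sqrt n\,q_n\le x)-\Phi(x)|\le K\mu^{-1/2}=o(\eta/\ell).$$
Also $|\bar\Phi(b\pm1/\ell)-\eta/2|\ge\eta/\ell$ for large $n$. Hence, at dense pairs,
$$|\sqrt n\,U_\eta-b|\le1/\ell,\qquad|\sqrt n\,L_\eta+b|\le1/\ell.\tag{3}$$

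For $Z=\nu_n$ and for $Z=W$, w.h.p. all quadrants $Q,Q'$ with a common corner satisfy
$$|Z(Q)-Z(Q')|\le K\big(\sqrt{\ell\,|Q\triangle Q'|}+\ell/\sqrt n\big).\tag{4}$$
For vertices on the grid of mesh $1/n$, this follows from Bernstein's inequality or the Gaussian tail, and a union bound. It extends to all vertices by monotonicity for $\nu_n$ and by Fact 2 for $W$.

Suppose that $n|Q|\ge\ell^A$. Then (4) gives $|Z(Q)|\le K\sqrt{\ell|Q|}$. It also shows that multiplying the sides of $Q$ by $1+O(\ell^{-4})$ changes $Z(Q)$ by $o(\sqrt{|Q|}/\ell)$.

We use Yurinskii's coupling in the form given by Pollard (2002, Chapter 10). It concerns a sum of independent centred vectors in $\mathbb R^p$ whose third absolute moments add up to $\beta$. Such a sum can be coupled within distance $3\varepsilon$ to a Gaussian vector with the same covariance, with failure probability $O(\gamma(1+|\log\gamma|))$, where $\gamma=\beta p\varepsilon^{-3}$.

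Apply this to the vector $(\nu_n(Q)/\sqrt{|Q|})_Q$, where $Q$ runs through a net of logarithmic mesh $\ell^{-4}$ among the quadrants with $n|Q|\ge\ell^A$, at all four corners. Here $p=O(\ell^{10})$ and $\beta\le Mp^{3/2}\ell^{-A/2}$. With $\varepsilon=1/\ell$ we get $\gamma=O(\ell^{28-A/2})\to0$. By (4), we can therefore construct $W$ so that w.h.p.
$$\nu_n(Q)=W(Q)-C(Q)W(1,1)+O\big(\sqrt{|Q|}/\ell\big)\qquad\text{whenever }n|Q|\ge\ell^A.\tag{5}$$

Let $\Delta(u,v)=C(u,v)-uv$. When studying $E_n$, set $\Delta_0=\Delta(u,v)$ and
$$\theta_1=\frac{C(X_{(i)},v)-C(u,v)}{X_{(i)}-u},\qquad\theta_2=\frac{C(u,Y_{(j)})-C(u,v)}{Y_{(j)}-v}.$$
When studying $E_n^*$, set $\Delta_0=\Delta(X_{(i)},Y_{(j)})$, $\theta_1=v$ and $\theta_2=u$. In both cases $0\le\theta_1\le\min(1,Mv)$ and $0\le\theta_2\le\min(1,Mu)$.

We have the exact identities
$$N_{ij}/n=C(X_{(i)},Y_{(j)})+n^{-1/2}\nu_n(X_{(i)},Y_{(j)}),\qquad \sqrt n\,(X_{(i)}-u)=-\nu_n(X_{(i)},1),$$
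and the analogue of the second one for $Y_{(j)}$. The mixed increment of $C$ is at most $M|X_{(i)}-u|\,|Y_{(j)}-v|$. Thus (2) and (4) give, w.h.p. at all dense pairs,
$$Z_n:=\frac{\sqrt n\,(N_{ij}/n-uv-\Delta_0)}{\sqrt{uv(1-u)(1-v)}}=\frac{\nu_n(u,v)-\theta_1\nu_n(u,1)-\theta_2\nu_n(1,v)}{\sqrt{uv(1-u)(1-v)}}+O(1/\ell).\tag{6}$$
In particular, $|Z_n|\le K\sqrt\ell$.

The function $\Delta$ is 1-Lipschitz in each variable, so a false positive mark forces $\Delta_0\le4\ell/n$. By (3), $Z_n\ge b-2/\ell$. Since $q_n>0$ and $Z_n\le K\sqrt\ell$, we also have $\Delta_0\ge-Kuv\sqrt{\ell/\mu}$. Negative marks are symmetric. Finally, (2) gives $|\Delta(u,v)-\Delta_0|\le Kuv\lambda\ell^{-A/2}$. We conclude that w.h.p. every false dense mark satisfies
$$|Z_n|\ge b-2/\ell\qquad\text{and}\qquad(u,v)\in\mathcal N:=\{|C(u,v)-uv|\le uv/\ell\}.\tag{7}$$

We split the dense pairs into three regions and use (4)–(6) in each.

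**The centre: $u,v>\ell^{-3}$.** Here $|Z_n|\le1+K\sup|W(x,y)|/\sqrt{xy}$, with the supremum over $[\ell^{-3},1]^2$. Apply Fact 1 on $O(\lambda^2)$ dyadic rectangles. The probability of (7) is at most $K\lambda^2e^{-cb^2}=o(1)$.

**The corner: $u,v\le\ell^{-3}$.** Here
$$Z_n=W(u,v)/\sqrt{uv}+O(1/\ell).\tag{8}$$

**The side: $u\le\ell^{-3}<v$, or the transposed region.** Here
$$Z_n=V_{\theta_1}(u,v)+O(1/\ell),\qquad V_\theta(u,v)=\frac{W(u,v)-\theta W(u,1)}{\sqrt{uv(1-v)}}.\tag{9}$$

A change of $O(\ell^{-1/3})$ in a threshold of order $b$ multiplies its Gaussian tail by $1+o(1)$. We therefore write $b$ for such thresholds in the Gaussian estimates below.

### 5.3. The corners

Let $\delta=1/\lceil b^{2/3}\rceil$. The next lemma says that, on its approximate zero set, a copula with bounded density produces no more exceedances than independence does.

**Lemma 1.** *Uniformly over squares $S$ of side $\delta$ in logarithmic coordinates,*
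$$P\Big(\sup_{S\cap\mathcal N}\frac{W(u,v)}{\sqrt{C(u,v)}}\ge b\Big)\le(1+o(1))\,\delta^2(b^2/2)^2\,\bar\Phi(b).$$

*Proof.* Assume that $S$ meets $\mathcal N$, and write $S=\{(u_0e^x,v_0e^y):0\le x,y\le\delta\}$. Put
$$\Gamma(x,y)=\frac{C(u_0e^x,v_0e^y)}{u_0v_0},\qquad f(x)=\Gamma(x,0)-\Gamma(0,0),\qquad g(y)=\Gamma(0,y)-\Gamma(0,0).$$
The functions $f$ and $g$ are nondecreasing and $K$-Lipschitz. With $\rho=\delta^2$, the density bound gives
$$\Gamma(x,y)=\Gamma(0,0)+f(x)+g(y)+O(\rho)=1+O(\delta).$$
Divide $S$ into subsquares of side $\rho$. Note that $b\rho\to0$ and $b^2\rho\to\infty$.

*Step 1: one subsquare.* Let $(u_1,v_1)$ be its vertex with the smallest $u$ and $v$, and let $c_1=C(u_1,v_1)$. Put $a=C(u,v_1)/c_1-1$ and $a'=C(u_1,v)/c_1-1$. On the subsquare these range over intervals $[0,p]$ and $[0,p']$. Here
$$p=f_*+O(\rho\delta),\qquad p'=g_*+O(\rho\delta),$$
where $f_*,g_*=O(\rho)$ are the increments of $f$ and $g$ across the subsquare.

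Splitting the quadrant into four rectangles gives
$$W(u,v)/\sqrt{c_1}=\xi+W_1(a)+W_2(a')+R(u,v).$$
The four terms are independent. The variable $\xi$ is standard normal, $W_1$ and $W_2$ are Brownian motions, and $R$ is a sheet of total variance $O(\rho^2)$. Moreover,
$$\sqrt{C(u,v)/c_1}\ge\sqrt{1+a+a'}\ge1+(a+a')/2-K\rho^2.$$
An exceedance therefore implies $\xi\ge b-T$, where
$$T=\sup_{a\le p}\big(W_1(a)-ba/2\big)+\sup_{a'\le p'}\big(W_2(a')-ba'/2\big)+\sup R+Kb\rho^2.$$

Let $h=\Phi'(b)/\bar\Phi(b)=b+O(1/b)$. Since $\bar\Phi$ is log-concave, $\bar\Phi(b-z)\le\bar\Phi(b)e^{hz}$ for every real $z$. The probability of an exceedance is thus at most $\bar\Phi(b)\,Ee^{hT}$.

By Fact 1, $Ee^{h\sup R}=1+o(1)$. Also $hb\rho^2\to0$, and $hba/2=h^2a/2+O(\rho)$. For $r=h^2p/2$, the reflection formula gives
$$P\Big(\sup_{a\le p}\big(hW_1(a)-h^2a/2\big)>z\Big)=\bar\Phi\Big(\frac{z+r}{\sqrt{2r}}\Big)+e^{-z}\,\bar\Phi\Big(\frac{z-r}{\sqrt{2r}}\Big).$$
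Integrating against $e^z\,dz$ shows that the exponential of this supremum has mean at most
$$2+r+\sqrt{2r}=(b^2/2)\big(f_*+o(\rho)\big).$$
The same holds for $W_2$. The probability of an exceedance on the subsquare is therefore at most
$$(b^2/2)^2\,\bar\Phi(b)\big(f_*g_*+o(\rho^2)\big).\tag{10}$$

*Step 2: summation.* Let
$$\psi(x,y)=\Gamma(0,0)-1+(f(x)-x)+(g(y)-y).$$
Then $\psi=\Gamma-e^{x+y}+O(\rho)$, and $\psi$ is $K$-Lipschitz. Hence $|\psi|\le w:=K\rho$ on every subsquare that meets $\mathcal N$. Let $\chi$ be the indicator of $[-w,w]$. Summing over these subsquares gives
$$\sum f_*g_*\le\int_0^\delta\!\!\int_0^\delta\chi(\psi)\,f'(x)\,g'(y)\,dx\,dy.$$

Now $f'=1+\partial_x\psi$. For fixed $y$, the integral $\int\chi(\psi)\,\partial_x\psi\,dx$ is an increment of a primitive of $\chi$, so it is at most $2w$. The same applies in the other variable. Since $g'\ge0$, we obtain
$$\iint\chi(\psi)f'g'\le\iint\chi(\psi)g'+2w\,g(\delta)\le\iint\chi(\psi)+2w\delta+2w\,g(\delta)\le\delta^2+O(\delta^3).$$
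The error terms in (10) add up to $o(\delta^2)$, which proves the lemma. ∎

In logarithmic coordinates, the dense part of a corner is the triangle
$$s,t\ge3\lambda,\qquad s+t<\ell-A\lambda.\tag{11}$$
Its area is $(1+o(1))\ell^2/2$. The four corners are thus covered by $(2+o(1))\ell^2/\delta^2$ squares $S$.

For each square, the event that $|W|/\sqrt C\le b$ on $S\cap\mathcal N$ is symmetric and convex in $W$. By the Gaussian correlation inequality (Royen, 2014), the probability of the intersection of these events is at least the product of their probabilities. By Lemma 1, this product is at least $e^{-(1+o(1))\Lambda}$. In view of (7) and (8), the probability of a false dense mark in some corner is at most
$$1-e^{-\Lambda}+o(1).\tag{12}$$

### 5.4. The sides

Let $2\le\kappa\le M$, and suppose that $\theta_1\le\kappa v$ at the side points of $\mathcal N$. We may take $\kappa=M$ in general, and $\kappa=2$ for $E_n^*$.

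We may also take $\kappa=2$ for a fixed continuous density and large $n$. Indeed, both $\theta_1$ and $C(u,v)/u$ are averages of $\partial_1C(x,v)$ over points $x\le2\ell^{-3}$. By uniform continuity of the density they differ by $o(v)$, so $\theta_1=(1+o(1))v$ on $\mathcal N$.

Since $|V_\theta|$ is convex in $\theta$, it suffices to bound the two Gaussian fields obtained with $\theta=0$ and $\theta=\min(1,\kappa v)$. Let $V$ be either of them. On $\mathcal N$,
$$\operatorname{Var}V=\frac{(1-2\theta)C(u,v)+\theta^2u}{uv(1-v)}=1+\frac{(\theta-v)^2}{v(1-v)}+O(1/\ell).$$
For $v\le1/2$, the choice $\theta=\min(1,\kappa v)$ gives the larger value. The main term is then $1+(\kappa-1)^2v/(1-v)$ for $v\le1/\kappa$, and $1/v$ for $v\ge1/\kappa$. Both expressions equal $\kappa$ at $v=1/\kappa$, and their derivatives are at least 1 in absolute value. Therefore
$$\operatorname{Var}V\le\kappa-|v-1/\kappa|+K/\ell.\tag{13}$$

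Cover the side by squares of side $b^{-2}$ in logarithmic coordinates. Fix a square that meets $\mathcal N$ at a point $z_0$. Let $d$ be the distance from $1/\kappa$ to its range of $v$, and let $\sigma^2=\kappa-d+K/\ell$. The density bound gives $E(V(z)-V(z'))^2\le K|z-z'|$ in these coordinates.

Regress $V$ on the standardized value $\xi$ of $V(z_0)$. On the part of the square in $\mathcal N$, (13) gives $|V|\le\sigma|\xi|+T$, where $T$ is the supremum of the absolute residual. The variable $T$ is independent of $\xi$, and Fact 2 gives $P(bT>x)\le Ke^{-cx^2}$. By log-concavity of $\bar\Phi$,
$$P(\sup|V|\ge b)\le2E\,\bar\Phi\Big(\frac{b-T}\sigma\Big)\le2\bar\Phi(b/\sigma)\,Ee^{KbT}\le K\bar\Phi(b/\sqrt\kappa)\,e^{-cb^2d}.$$

Fix the range of $u$ and sum over the ranges of $v$. The squares with $v\ge1/(2\kappa)$ have widths of order $b^{-2}$ in $v$, so their factors $e^{-cb^2d}$ have a bounded sum. The other $O(\lambda b^2)$ squares have $d\ge c$ and contribute $o(1)$.

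There are $O(\ell b^2)$ ranges of $u$. By (7) and (9), the probability of a false dense mark in some side is at most
$$K\Lambda_\kappa+o(1).\tag{14}$$

### 5.5. Sparse pairs

We show that w.h.p. there is no false sparse mark. Together with (12), (14) and the bound for the centre, this proves parts (a) and (b) of Proposition 1.

Assume that $i\le j$. Write
$$N=N_{ij},\qquad x=|N-\mu|,\qquad m_*=nC(X_{(i)},Y_{(j)}).$$
Then $N-m_*=\sqrt n\,\nu_n(X_{(i)},Y_{(j)})$. At a false positive mark there is a point $(u',v')$ obeying (2) with $C(u',v')\le u'v'$. At a false negative mark the inequality is reversed.

**Almost empty quadrants.** If $N=0$ and $\mu\le1/2$, there is no mark, since $P_0(N_{ij}=0)\ge1-\mu$. We show that w.h.p. $N=0$ in the following two cases.

* Let $i>\ell^{5A}$ and $\mu<\ell^{-2}$. By (2), an observation counted in $N$ satisfies $nXY\le2\ell^{-2}$. The expected number of such observations is $O(1/\ell)$.
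* Let $i\le\ell^{5A}$ and $\mu<\lambda^{-4}$. By (2), an observation counted in $N$ satisfies $nX\le\ell^{5A+1}$ and $nXY\le\lambda^{-3}$. The expected number of such observations is $O(\lambda^{-2})$.

**What a mark requires.** For the remaining pairs, $\ell^{-2}\le\mu\le\ell^A$. Hence $j\ge\sqrt n/\ell$ and $\mu u\to0$. Uniformly in $k\le\min(i,\ell^{2A})$,
$$P_0(N_{ij}=k)\ge\binom ik\prod_{r<k}\frac{j-r}n\prod_{r<i-k}\Big(1-\frac j{n-r}\Big)=(1+o(1))\binom ikv^k(1-v)^{i-k}.$$
The binomial mass above $\ell^{2A}$ is at most $e^{-\ell}$. A mark therefore makes the corresponding binomial tail at most $2\ell^{-2}$. By Fact 4, the sign of $N-\mu$ is the sign of the mark, and
$$J(N,\mu)+J(i-N,i-\mu)\ge1.9\lambda.\tag{15}$$
We will use the inequality $J(k,m)\le(k-m)^2/m$. It bounds the second term of (15) by $2x^2/i$.

**The case $i\le\ell^{5A}$ and $\mu\ge\lambda^{-4}$.** We have $J(N,\mu)\le2x\log(1+x/\mu)$ and $x/i\le\min(1,x/\mu)\le2\log(1+x/\mu)$. The left side of (15) is thus at most $6x\log(1+x/\mu)$. This is $o(\lambda)$ when $x\le\lambda^{1/3}(\sqrt\mu+1)$, so a mark requires
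$$x>\lambda^{1/3}(\sqrt\mu+1).\tag{16}$$

In this case $j\ge n\lambda^{-4}\ell^{-5A}$. For every $(u',v')$ obeying (2) we have $|nu'-i|\le\lambda^{1/10}\sqrt i$ and $v'\le2v$. Consequently,
$$n|C(u',v')-C(u,v)|+|nu'v'-\mu|\le K\lambda^{1/10}\sqrt\mu+1.\tag{17}$$

The pairs under consideration lie in $O(\lambda^2)$ dyadic rectangles. For each rectangle, the points $(X_{(i)},Y_{(j)})$ lie in a deterministic quadrant $Q$ with $n|Q|\le K\lambda^{1/10}\mu$. Apply Fact 1 with $m=Mn|Q|$ and $y=\lambda^{1/10}$, and recall that $J(m+z,m)\ge z^2/(2m+2|z|/3)$. We find that, w.h.p. for all these pairs,
$$|N-m_*|\le K\lambda^{1/10}(\sqrt\mu+1).$$
Combined with (17), this shows that a false mark has $x\le K\lambda^{1/10}(\sqrt\mu+1)$. This contradicts (16).

**The case $i>\ell^{5A}$ and $\mu\ge\ell^{-2}$.** If $N\le\ell^{2A}$, the second term of (15) is $o(1)$. If $N>\ell^{2A}$, then $J(N,\mu)\ge\ell$. A mark therefore requires $J(N,\mu)\ge1.8\lambda$, and in particular $x\ge\sqrt\mu$.

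By (2), the left side of (17) is now at most $K\mu\lambda\ell^{-5A/2}$, which is both $o(x)$ and $o(\mu)$. So a false positive mark has $m_*\le\mu+o(x\wedge\mu)$, and a false negative mark has $m_*\ge\mu-o(x\wedge\mu)$.

Cover these pairs by $O(\ell\lambda^3)$ squares of side $1/\lambda$ in logarithmic coordinates. For each square, take the smallest quadrant at the origin that contains it. Enlarge its sides by the factor $e^{1/\lambda}$ and call the result $Q$. By (2), $Q$ contains $(X_{(i)},Y_{(j)})$. The deterministic number $m=n\max(C(Q),|Q|)$ satisfies
$$m_*\le m\le\max(m_*,\mu)+K\mu/\lambda.$$

Put $y=|N-m_*|$. At a false mark, $N-m_*$ has the sign of the mark, and
$$y\ge(1-o(1))\,x,\qquad y/m\ge(1-o(1))\,x/\mu.\tag{18}$$
For a positive mark this holds because $m\le(1+o(1))\mu$. For a negative mark it holds because $m\le(1+o(1))m_*$ and $y/m_*=1-(\mu-x)/m_*$.

Now write
$$J(m\pm y,m)=y\,\varphi_\pm(y/m),\qquad\varphi_\pm(z)=\pm\int_0^1\log(1\pm rz)\,dr.$$
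Both functions $\varphi_\pm$ are increasing. Moreover, $\varphi_\pm(\gamma z)/\varphi_\pm(z)\to1$ uniformly in $z$ as $\gamma\uparrow1$. This is because $\varphi_+$ is concave and $\varphi_-(z)/z$ is positive and continuous on $[0,1]$.

Thus (18) implies $J(m+N-m_*,m)\ge1.7\lambda$. By Fact 1, the probability that this happens in some square is at most $K\ell\lambda^3e^{-1.7\lambda}=o(1)$.

### 5.6. The lower bounds

**Proof of (c).** Under independence, $Z=W(u,v)/\sqrt{uv}$ has covariance $e^{-(|s-s'|+|t-t'|)/2}$ in logarithmic coordinates. By (3), (4) and (8), w.h.p. a value $|Z|>b+\ell^{-1/2}$ in the triangle (11), at distance at least 1 from its boundary, produces a mark. Every mark is false.

Place $(2-o(1))\ell^2/\lambda^6$ non-overlapping tiles of the form $[s_0-\lambda^3,s_0]\times[t_0-\lambda^3,t_0]$ in these parts of the four triangles. The *core* of a tile is the part where $s\le s_0-\lambda^2$ and $t\le t_0-\lambda^2$.

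On the core, replace $W(u,v)$ by $W\big((e^{-s_0},u]\times(e^{-t_0},v]\big)$. The modified fields of different tiles are independent. The discarded set has area at most $2e^{-\lambda^2}uv$. Apply Fact 1 on unit squares. It shows that the replacement changes $Z$ by at most $1/\ell$, outside an event of probability smaller than every negative power of $\ell$.

Fix $\varepsilon\in(0,1)$. A core contains $(1-o(1))\lambda^6$ squares of side $1-\varepsilon$ at mutual distances at least $\varepsilon$. For each square consider the two events $\sup Z>b$ and $\sup(-Z)>b$. Their probabilities are given by Fact 3.

If two distinct such events occur, then a field of the form $\pm Z(z)\pm Z(z')$ exceeds $2b$. This field has a bounded expected supremum and variance at most $2+2e^{-\varepsilon/2}<4$. By the Borell–TIS inequality, the probability of this is $O(\eta^{1+c_\varepsilon})$ for some $c_\varepsilon>0$.

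There are $O(\lambda^{12})$ pairs of events. Apply Bonferroni's lower bound and let $\varepsilon\downarrow0$. The probability of an exceedance in a core is then at least
$$(1-o(1))\,\lambda^6(b^2/2)^2\eta.$$
By independence of the modified fields, the probability of no mark is at most $e^{-\Lambda}+o(1)$.

**Proof of (d).** Use the notation of Section 4.1. For $\ell/4\le\sqrt k\le\ell/2$, take
$$i=\lfloor nu_k\rfloor-1,\qquad j=\lceil n/M\rceil.$$
These are dense pairs in a side. We have $|B_k|\asymp u_k/\ell$ and $u_k\ge c/\sqrt n$. Hence $q<0$ on the whole cell of $(i,j)$, and $\sqrt n\,q(i/n,j/n)=O(\mu^{-1/2})$.

By (2), w.h.p. $X_{(i)}\in B_k$ for all these $k$. Since $Y\le1/M\le j/n$ whenever $X\in B_k$, we get $\theta_1=1$. Formulas (4) and (9) now give
$$\sqrt n\,q_n(i/n,j/n)=-\frac{W\big([0,u_k]\times(1/M,1]\big)}{\sqrt{u_kM^{-1}(1-M^{-1})}}+O(1/\ell).$$
The numerators have independent increments in $k$ and variances $(1-M^{-1})u_k$. The main terms therefore have the joint law of $\sqrt M\,Z(-\log u_k)$, where $Z$ is the stationary Gaussian process with covariance $e^{-|s|/2}$.

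The points $-\log u_k$ form an $O(1/\ell)$-net of $[\ell/4,\ell/2]$. By Fact 2, w.h.p. $Z$ oscillates by at most $\ell^{-1/3}$ between neighbouring points. By (3) and Fact 3, one of the pairs is marked positive with probability at least
$$P\Big(\sup_{[0,\ell/4]}Z>\frac b{\sqrt M}+2\ell^{-1/3}\Big)-o(1)=1-e^{-\Lambda_M/(8M)}-o(1).$$
This completes the proof of Proposition 1. ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Berentsen, G. D. and Tjøstheim, D. (2014). Recognizing and visualizing departures from independence in bivariate data using local Gaussian correlation. *Stat. Comput.* 24, 785–801.

Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1–27.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41, 484–507.

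Ćmiel, B. and Gibas, B. (2025). The post-hoc test for local dependence. arXiv:2512.20280.

Ćmiel, B. and Ledwina, T. (2026). Detecting dependence structure: visualization and inference. arXiv:2410.05858.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 143–155.

Einmahl, J. H. J. (1996). Extension to higher dimensions of the Jaeschke–Eicker result on the standardized empirical process. *Comm. Statist. Theory Methods* 25, 813–822.

Gontscharuk, V. and Finner, H. (2017). Asymptotics of goodness-of-fit tests based on minimum p-value statistics. *Comm. Statist. Theory Methods* 46, 2332–2342.

Jones, M. C. and Koch, I. (2003). Dependence maps: local dependence in practice. *Stat. Comput.* 13, 241–255.

Lahiri, S. N., Chatterjee, A. and Maiti, T. (2007). Normal approximation to the hypergeometric distribution in nonstandard cases and a sub-Gaussian Berry–Esseen theorem. *J. Statist. Plann. Inference* 137, 3570–3590.

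Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Ledwina, T. (2015). Visualizing association structure in bivariate copulas using new dependence function. In *Stochastic Models, Statistics and Their Applications*, 19–27. Springer.

Ma, L. and Mao, J. (2019). Fisher exact scanning for dependency. *J. Amer. Statist. Assoc.* 114, 245–258.

Medovikov, I. (2026). Dependence maps for time series. arXiv:2612.04858.

Moscovich, A., Nadler, B. and Spiegelman, C. (2016). On the exact Berk–Jones statistics and their p-value calculation. *Electron. J. Stat.* 10, 2329–2354.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 139–145.

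Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* 18, 764–782.

Sommerfeld, M., Sain, S. and Schwartzman, A. (2018). Confidence regions for spatial excursion sets from repeated random field observations, with an application to climate. *J. Amer. Statist. Assoc.* 113, 1327–1340.

Westfall, P. H. and Young, S. S. (1993). *Resampling-Based Multiple Testing*. Wiley.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 539–544.
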